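# On the Structural Properties That Survive Risk Aversion in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-neutral dynamic program, the value function inherits every closed convex cone property (monotonicity, convexity, supermodularity, and so on) that the costs have and the transition kernels preserve. We determine what remains of this principle under nested distribution-invariant risk measures. For every risk measure other than the expectation, it holds if and only if the property is monotonicity with respect to a preorder. For coherent risk measures other than the expectation and the worst case, the failure is total: under any other property that separates states, a two-period value function can take arbitrary values on any finite set. We also classify the properties inherited under pathwise and comonotone hypotheses, and give a necessary and sufficient condition on the kernels for inheritance under all convex risk measures.

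**Index Terms:** Markov decision processes, optimal stopping, risk measures, structural properties, closed convex cones

## I. Introduction

Most structural results for Markov decision processes (MDPs) are proved by showing that the Bellman operator maps a class of functions into itself. Smith and McCardle [1] turned this into a general principle for closed convex cone (C3) properties. If the costs have the property and the kernels preserve it, then the value function has it, provided the optimization step preserves it too.

Risk-averse MDPs replace the conditional expectation by a one-step risk measure [2]. Here the known results treat properties one at a time. Bäuerle and Glauner [3] analyze monotone models, and in [4] relate spectral risk measures to risk-neutral formulations. Convexity is inherited when it holds for each realization of the noise [5], which gives structural results for inventory models [6]. For optimal stopping, Ren, Fu, and Marcus [7] prove joint and componentwise monotonicity of the value function, and use comonotonicity to restore additive arguments. They note that the risk-averse theory has no general methodology comparable to [1].

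This paper asks which other parts of [1] carry over, and under what hypotheses. The contributions are as follows.

- **Only monotonicity carries over.** For any risk measure other than the expectation, convex or not, the hypotheses of [1] guarantee a C3 property if and only if it is a monotonicity property (Theorem 2).
- **Otherwise nothing can be concluded.** For coherent risk measures other than the expectation and the worst case, these hypotheses place no restriction on the value function at finitely many states (Theorem 3). Stopping regions and decision rules can then be arbitrary (Corollary 2).
- **Exact replacements.** We identify the properties inherited under pathwise and comonotone hypotheses (Theorem 1), and the kernels that preserve a property under all convex risk measures (Theorem 4).

The table lists the inherited properties. "Max-closed" means closed under pointwise maxima.

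| Risk measure | Hypotheses of [1] | Pathwise | Comonotone |
|---|---|---|---|
| Expectation | all | all | all |
| Any other convex and comonotone additive (CVaR) | monotonicity | max-closed | all |
| Convex, not comonotone additive (mean–semideviation, entropic) | monotonicity | max-closed | max-closed |
| Value-at-risk | monotonicity | monotonicity | all |

Sufficiency in this table follows by the familiar arguments of [1], [3]–[7]. The new content is necessity. Our proofs borrow from de Leeuw and Katznelson [8] the idea of studying the nonlinear functions that operate on a function space, and of smoothing them. Theorem 3 is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [9], although the mechanism is different.

Section II gives the model. Sections III and IV classify the inherited properties, Section V describes the attainable value functions, and Section VI gives the condition on kernels. Section VII concludes.

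## II. Risk-Averse Dynamic Programs with Structured Data

### A. Closed Convex Cone Properties

Let $\mathcal X$ be any nonempty set, and let $B(\mathcal X)$ be the bounded real functions on it, with supremum norm $\|\cdot\|$. "Increasing" is meant weakly. A *test* is a finitely supported signed measure $\nu$ on $\mathcal X$ with total mass zero.

**Definition 1.** A *C3 property* is a set $\mathcal C=\{f\in B(\mathcal X):\nu(f)\ge0\text{ for all }\nu\in\mathcal N\}$, where $\mathcal N$ is a family of tests. It is a *monotonicity property* if it consists of all bounded functions that are increasing for some preorder on $\mathcal X$.

By the separation theorem, C3 properties are exactly the convex cones that contain the constants and are closed in $B(\mathcal X)$ under pointwise convergence; see [1]. Both the joint and the componentwise monotonicity of [7] are monotonicity properties.

Let $\mathcal C^*$ be the set of tests that are nonnegative on $\mathcal C$. Write $x\preceq y$ if $f(x)\le f(y)$ for all $f\in\mathcal C$. Because tests have finite support, $\mathcal C$ is closed under bounded averages, and it contains any bounded function that can be approximated by its members on each finite set. In particular, a max-closed $\mathcal C$ is closed under bounded suprema.

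### B. Risk Measures and Their Dual Representation

A *risk measure* is a real functional $\rho$ on the bounded random variables of a standard atomless probability space. We always assume that it is distribution-invariant and monotone, with $\rho(0)=0$ and $\rho(Z+b)=\rho(Z)+b$ for $b\in\mathbb R$. It then respects first-order stochastic dominance. It is also 1-Lipschitz in the supremum norm, so it is determined by its values on finitely valued variables. It is *coherent* if it is convex and positively homogeneous.

Let $\mathrm{CVaR}_\beta$ be the mean of the upper tail of mass $\beta\in(0,1]$. We use the Kusuoka representation [10]–[12]: every convex risk measure satisfies

$$\rho(Z)=\sup_m\Big\{\int_{(0,1]}\mathrm{CVaR}_\beta(Z)\,m(d\beta)-A(m)\Big\}.\tag{1}$$

Here $m$ ranges over probability measures, $A(m)\in[0,\infty]$, and $A(m)\in\{0,\infty\}$ in the coherent case. Hence a convex $\rho$ satisfies $\rho\ge\mathbb E$. Applying this also to $Z\mapsto-\rho(-Z)$ shows that only $\mathbb E$ is both convex and concave.

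For coherent $\rho$, let $\mathcal G$ be the pointwise closure of the functions $p\mapsto\int\min\{p/\beta,1\}\,m(d\beta)$ with $A(m)=0$. This is a pointwise compact set of increasing concave functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$. For finitely valued $Z\ge0$,

$$\rho(Z)=\max_{g\in\mathcal G}\int_0^\infty g(P(Z>z))\,dz.\tag{2}$$

Thus $\gamma(p):=\max_{g\in\mathcal G}g(p)$ is the risk of a Bernoulli$(p)$ variable. We record three facts.

- **(G1)** If $\rho\ne\mathbb E$, then $\gamma(p)>p$ on $(0,1)$, because some concave $g\in\mathcal G$ is not the identity.
- **(G2)** Each $g\in\mathcal G$, and hence $\gamma$, is $(1/p)$-Lipschitz on $[p,1]$ for $p>0$.
- **(G3)** If $\rho\ne\operatorname{ess\,sup}$, then $\gamma(p)<1$ for some $p\in(0,1)$. Indeed, $\rho(Z)\ge\gamma(P(Z=\max Z))\max Z$ for finitely valued $Z\ge0$.

### C. Model Formulation

A *kernel* assigns a finitely supported probability measure $Q(\cdot|x)$ on $\mathcal X$ to each $x$. For $\tilde X(x)\sim Q(\cdot|x)$, write

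$$Qf(x)=\mathbb Ef(\tilde X(x)),\qquad \rho_Qf(x)=\rho\big(f(\tilde X(x))\big).$$

The kernel *preserves* $\mathcal C$ if $Qf\in\mathcal C$ for all $f\in\mathcal C$.

As in the componentwise model of [7], we allow a second state coordinate that evolves autonomously. This *environment* $e$ is a finite Markov chain with transition probabilities $P_t(e'|e)$. Given its move from $e$ to $e'$, the next state $X'$ has law $Q_t^{e,e'}(\cdot|x)$. The value functions are

$$v_T=c_T,\qquad v_t(x,e)=c_t(x,e)+\rho\big(v_{t+1}(X',e')\big),\quad t<T,\tag{3}$$

where $\rho$ is taken over the joint law of $(X',e')$. In the associated *stopping problem*, the right side for $t<T$ is replaced by its minimum with a stopping cost $s_t(x,e)$. We mostly work with (3), so that any loss of structure is due to the risk measure alone.

**Definition 2.** A *$\mathcal C$-model* is a model in which all costs belong to $\mathcal C$ for each fixed $e$, and all kernels preserve $\mathcal C$.

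- It has *no environment* if $e$ takes a single value.
- It is *pathwise* if each kernel is a deterministic map $x\mapsto F_t^{e,e'}(x)$.
- It is *comonotone* if it is pathwise and, for each $(t,e)$, the functions $v_{t+1}(F_t^{e,e'}(\cdot),e')$ with $P_t(e'|e)>0$ are totally ordered pointwise.

We say that $\mathcal C$ is *inherited* in a class of models if $v_t(\cdot,e)\in\mathcal C$ for all $t$ and $e$ in every model of the class.

Pathwise models include system equations $X_{t+1}=F_t(X_t,W_t)$, with the last shock as environment. Such a model is comonotone when the cost-to-go increases in a scalar shock. For $\rho=\mathbb E$, linearity shows that every $\mathcal C$ is inherited in all $\mathcal C$-models. This is the principle of [1].

### D. Breakdown of the Risk-Neutral Principle

Both examples use $\rho=\mathrm{CVaR}_{1/2}$.

**Example 1.** Let $\mathcal C$ be the increasing convex functions on $\{0,1,2\}$, and let $\nu=\frac12\delta_0-\delta_1+\frac12\delta_2$. Take $T=2$, $c_0(x)=x/16$, $c_1=0$, $c_2(x)=x$, and

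$$Q_0(\cdot|x)=\tfrac12\delta_0+\tfrac12\delta_1+\tfrac x4\nu,\qquad Q_1(\cdot|x)=\mathrm{Binomial}(x,\tfrac12).$$

Both kernels preserve $\mathcal C$, and the risk-neutral value is $1/4+x/16$. Under $\rho$, the function $v_1=(0,1,3/2)$ is not convex, and $v_0(x)=1-x/16$ is strictly decreasing. □

**Example 2.** Let $x\in[0,1]^2$ stay fixed, and let a fair coin decide whether the terminal cost is $x_1$ or $x_2$. Both costs are linear, but $v_0(x)=\max\{x_1,x_2\}$ is neither concave nor supermodular. □

## III. Properties Inherited in Pathwise Models

For a probability vector $p$, let $N_p(a)$ be the risk of a variable equal to $a_i$ with probability $p_i$, $i=1,\dots,m$. The next lemma shows that any failure of concavity of $N_p$, however slight, can be amplified to a pointwise maximum.

**Lemma 1.** Let $N=N_p$, and let $U\subseteq\mathbb R^m$ be open and convex with $U+\mathbb R\mathbf 1=U$. Suppose that $N(f_1,\dots,f_m)\in\mathcal C$ whenever $f_1,\dots,f_m\in\mathcal C$ and $(f_1,\dots,f_m)$ takes values in $U$. If $N$ is not concave on $U$, then $\mathcal C$ is max-closed. If $N$ is not convex on $U$, then $\mathcal C$ is min-closed.

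*Proof.* The second claim is the first applied to $-N(-\,\cdot)$, $-U$, and $-\mathcal C$.

Suppose that $z\mapsto N(a+zd)$ falls strictly below its chord $\ell$ somewhere in $[z_1,z_2]$, with the segment contained in $U$. Adding a multiple of $\mathbf 1$ to $d$ changes this function by a linear term. After rescaling, we may therefore assume $d\in[0,1]^m$. For small $\kappa>0$, the function

$$N(a+zd)-\ell(z)+\kappa(z-z_1)(z_2-z)$$

vanishes at both endpoints and is negative somewhere, so it has an interior minimizer. Move $a$ to that point. Then there are $\theta\in\mathbb R$ and $\delta>0$ such that, for $|z|\le\delta$, we have $a+zd\in U$ and

$$\varphi(z):=N(a+zd)-N(a)\ge\theta z+\kappa z^2.\tag{4}$$

Since $\varphi(-\delta)\le0$ and $\varphi(\delta)\le\delta$, we have $0<\theta<1$. For real $u,u'$, define

$$M(u,u')=u+\varphi(u'-u)=N\big(a+(\mathbf 1-d)u+du'\big)-N(a).$$

This map is increasing, is 1-Lipschitz in the maximum norm, and satisfies $M(u,u)=u$. By hypothesis, $M(f,f')\in\mathcal C$ whenever $f,f'\in\mathcal C$ and $\|f-f'\|\le\delta$.

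Put $\lambda=8\kappa$. Hoeffding's lemma, $\log(1-\theta+\theta e^y)\le\theta y+y^2/8$, and (4) give

$$e^{\lambda M(u,u')}\ge(1-\theta)e^{\lambda u}+\theta e^{\lambda u'},\qquad|u-u'|\le\delta.\tag{5}$$

Now fix any $f,f'\in\mathcal C$ and $K>0$. Let $\chi_j$ be $(j-\theta n)/\sqrt n$ truncated to $[0,1]$, and set

$$u_{n,j}=K\big((1-\chi_j)f+\chi_jf'\big)\quad(0\le j\le n),\qquad u_{t,j}=M(u_{t+1,j},u_{t+1,j+1})\quad(0\le j\le t<n).$$

Take $n$ so large that $K\|f-f'\|\le\delta\sqrt n$. By backward induction, neighbors in each row differ by at most $\delta$, and every $u_{t,j}$ lies in $\mathcal C$. Iterating (5) gives $e^{\lambda u_{0,0}}\ge\mathbb Ee^{\lambda u_{n,S}}$, where $S\sim\mathrm{Binomial}(n,\theta)$.

By the central limit theorem, for large $n$ both $P(\chi_S=0)$ and $P(\chi_S=1)$ exceed some $b>0$ that depends only on $\theta$. Therefore

$$K\max\{f,f'\}-\lambda^{-1}\log(1/b)\le u_{0,0}\le K\max\{f,f'\}.$$

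Divide by $K$ and let $K\to\infty$. ∎

**Theorem 1.** Let $\rho$ be a risk measure and $\mathcal C$ a C3 property. Then $\mathcal C$ is inherited in all pathwise $\mathcal C$-models if and only if both of the following hold:

1. $\rho$ is concave, or $\mathcal C$ is max-closed;
2. $\rho$ is convex, or $\mathcal C$ is min-closed.

The same is true for comonotone $\mathcal C$-models, with concavity and convexity required only between comonotone random variables.

*Proof.* Let $U=\mathbb R^m$ in the pathwise case and $U=\{a_1<\dots<a_m\}$ in the comonotone case. By continuity, the stated convexity or concavity of $\rho$ means that every $N_p$ has that property on $U$.

**Necessity.** Take one period, keep $x$ fixed, and let the terminal cost be $f_i$ with probability $p_i$. The value is $N_p(f_1,\dots,f_m)$, so Lemma 1 applies.

**Sufficiency.** By backward induction, it suffices to show that $N_p(f_1,\dots,f_m)\in\mathcal C$ when all $f_i\in\mathcal C$ and the vector takes values in $\overline U$.

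If $N_p$ is convex on $U$, its subgradients there are probability vectors, by monotonicity and translation invariance. On $\overline U$ it is the supremum of the corresponding affine functions. This settles the case in which $\mathcal C$ is max-closed, and also the case in which $N_p$ is affine. The concave, min-closed case is symmetric. Finally, if $\mathcal C$ is both max-closed and min-closed, use

$$N_p(a)=\sup_{a'\in\mathbb R^m}\big\{N_p(a')+\min_i(a_i-a_i')\big\}.\qquad∎$$

## IV. Monotonicity Is the Only Inherited Property

We need a form of Nachbin's ordered Stone–Weierstrass theorem [13].

**Lemma 2.** If $\mathbf 1\{f>b\}\in\mathcal C$ for all $f\in\mathcal C$ and $b\in\mathbb R$, then $\mathcal C$ is a monotonicity property. This holds in particular if $\mathcal C$ is both max-closed and min-closed.

*Proof.* The sets whose indicators lie in $\mathcal C$ are closed under finite unions and intersections, since these are level sets of sums of indicators. Let $D$ be an upper set for $\preceq$, and let $F$ be finite. For $x\in F\cap D$ and $y\in F\setminus D$, choose $f_{xy}\in\mathcal C$ with $f_{xy}(x)>f_{xy}(y)$. The set $\bigcup_x\bigcap_y\{f_{xy}>f_{xy}(y)\}$ agrees with $D$ on $F$. Hence $\mathbf 1_D\in\mathcal C$.

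Up to a constant, every bounded $\preceq$-increasing function is a uniform limit of positive combinations of such indicators, so it lies in $\mathcal C$. For the last claim, note that $\min\{1,n(f-b)_+\}\to\mathbf 1\{f>b\}$. ∎

**Theorem 2.** Let $\rho\ne\mathbb E$ be a risk measure. A C3 property $\mathcal C$ is inherited in all $\mathcal C$-models if and only if it is a monotonicity property.

If $\rho$ is convex or concave and $\mathcal C$ is not a monotonicity property, the failure occurs in one period with no environment. That is, $\rho_Qf\notin\mathcal C$ for some $f\in\mathcal C$ and some $Q$ preserving $\mathcal C$.

*Proof.* Let $\mathcal C$ be a monotonicity property, and suppose $v_{t+1}(\cdot,e')\in\mathcal C$ for each $e'$. The indicators of the sets $\{v_{t+1}(\cdot,e')>b\}$ lie in $\mathcal C$, so $P(v_{t+1}(X',e')>b)$ is increasing in $x$. Since $\rho$ respects stochastic dominance, $v_t(\cdot,e)\in\mathcal C$.

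For the converse, if $\rho$ is neither convex nor concave, apply Theorem 1 and Lemma 2. The concave case reduces to the convex case by changing signs. So let $\rho$ be convex and suppose that

$$\rho_Qf\in\mathcal C\quad\text{for all }f\in\mathcal C\text{ and all }Q\text{ preserving }\mathcal C.\tag{6}$$

The increasing limit $\lim_{K\to\infty}\rho(KZ)/K$ is a coherent risk measure and also satisfies (6). It dominates $\rho\ge\mathbb E$, so it is not $\mathbb E$. We may therefore assume that $\rho$ is coherent. Suppose, for a contradiction, that $\mathcal C$ is not a monotonicity property.

**Step 1: increasing convex transformations preserve $\mathcal C$.** The kernel $Q(\cdot|x)=\frac12\delta_x+\frac12\delta_y$ preserves $\mathcal C$. If $f\in\mathcal C$ and $f(y)=0$, then

$$\rho_Qf=\gamma(\tfrac12)f_+-\big(1-\gamma(\tfrac12)\big)f_-.\tag{7}$$

By (G1), $\tau=(1-\gamma(\frac12))/\gamma(\frac12)<1$. Iterating (6) and (7) gives $f_+-\tau^nf_-\in\mathcal C$, and so $f_+\in\mathcal C$.

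Thus, for any $f\in\mathcal C$, we have $(f-b)_+\in\mathcal C$ whenever $b$ is in the closure of $f(\mathcal X)$. If $b$ lies in a bounded gap of that closure, $(f-b)_+$ is a convex combination of the functions for the two endpoints. For all other $b$ it equals $f-b$ or $0$. By approximation, $\psi\circ f\in\mathcal C$ for every continuous increasing convex $\psi$ on a compact interval containing $f(\mathcal X)$.

**Step 2: $\gamma$ preserves $\mathcal C$ locally.** Some bounded $\preceq$-increasing function fails a test $\nu\in\mathcal C^*$. That function and all members of $\mathcal C$ are constant on the equivalence classes of $\preceq$. Merging equivalent atoms, we obtain a nonzero $\nu\in\mathcal C^*$ whose atoms are separated by $\mathcal C$. Scale it so that $\nu=\mu_1-\mu_0$ for probability measures with disjoint supports.

A generic positive combination of separating functions gives $f\in\mathcal C$ that is injective on $\operatorname{supp}\nu$. Let $y^*$ be its maximizer there, and let $b$ be its second largest value there. By Step 1,

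$$w=(f-b)_+/(f(y^*)-b)\in\mathcal C.$$

On $\operatorname{supp}\nu$, the function $w$ is the indicator of $y^*$. Since $\nu(w)\ge0$, we have $q:=\mu_1(\{y^*\})>0$.

For $r\in[0,1)$ and $h\in\mathcal C$ with $0\le h\le1$, set

$$Q(\cdot|x)=r\delta_{y^*}+(1-r)\big(\mu_0+h(x)\nu\big).$$

This kernel maps each member of $\mathcal C$ to a constant plus a nonnegative multiple of $h$, so it preserves $\mathcal C$. Also $\rho_Qw=\gamma(r+(1-r)qh)$. Hence (6) gives

$$\gamma\circ h\in\mathcal C\quad\text{for every }h\in\mathcal C\text{ with values in }I_r:=[r,\ r+(1-r)q].\tag{8}$$

The interiors of the intervals $I_r$ cover $(0,1)$. The last two steps show that $\mathbf 1\{f>b\}\in\mathcal C$ for all $f\in\mathcal C$ and all $b$. By Lemma 2, this is the required contradiction.

**Step 3: the case in which $\gamma$ is convex on $(0,1)$.** For $p\in(0,1)$, choose $g\in\mathcal G$ with $g(p)=\gamma(p)$. Since $g$ is concave and $\gamma\ge g$, the function $\gamma$ lies above its chord on $[p,1]$. Since $\gamma$ is convex and continuous at $1$, it also lies below that chord.

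So $\gamma(p)=a+(1-a)p$ on $(0,1]$, with $a>0$ by (G1), while $\gamma(0)=0$. Applying (8) with $r=0$ gives

$$a\mathbf 1\{f>b\}=\lim_{\varepsilon\downarrow0}\gamma\big(\varepsilon(f-b)_+\big)\in\mathcal C.$$

**Step 4: the case in which $\gamma$ is not convex on $(0,1)$.** By (G2), $\gamma$ is continuous there. Convexity is a local property, so it fails in the interior of some $I_r$. It then fails for a sufficiently fine mollification $\varphi=\gamma*k$, where $k$ is a smooth probability density. We obtain a nondegenerate compact interval $J$ with $J-\operatorname{supp}k\subseteq I_r$ on which $\varphi''\le-\kappa<0$.

Say that $\psi:J\to\mathbb R$ *operates* if $\psi\circ h\in\mathcal C$ for every $J$-valued $h\in\mathcal C$. Averaging (8) over shifts of $h$ shows that $\varphi$ operates. Fix $\varepsilon>0$ with $\varepsilon|\varphi'|\le\frac12$ on $J$. If a smooth $\psi$ satisfies

$$\psi'\ge\tfrac12,\qquad\psi''\ge-\varepsilon\kappa,\tag{9}$$

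then $\psi-\varepsilon\varphi$ is increasing and convex. By Step 1, such a $\psi$ operates.

Now let $\psi$ be any smooth bijection of $J$ with $\psi'>0$, and put $\psi_s=(1-s)\,\mathrm{id}+s\psi$. Then $\psi$ is the composition of the bijections

$$\psi_{(j+1)/n}\circ\psi_{j/n}^{-1}=\mathrm{id}+\tfrac1n(\psi-\mathrm{id})\circ\psi_{j/n}^{-1},\qquad0\le j<n.$$

The first two derivatives of $(\psi-\mathrm{id})\circ\psi_s^{-1}$ are bounded uniformly in $s\in[0,1]$. So for large $n$ every factor satisfies (9), and $\psi$ operates.

After an increasing affine change of scale, $b$ and the range of $f$ lie in the interior of $J$. The function equal to $\min J$ for $z\le b$ and to $\max J$ for $z>b$ is a pointwise limit of such bijections. Hence $\mathbf 1\{f>b\}\in\mathcal C$. ∎

For optimal stopping, even the pathwise hypothesis saves no further property.

**Corollary 1.** Let $\rho\ne\mathbb E$ be convex. Then $\mathcal C$ is inherited in the stopping problems of all pathwise $\mathcal C$-models, with stopping costs in $\mathcal C$, if and only if it is a monotonicity property.

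*Proof.* Large constant stopping costs recover (3), so inheritance makes $\mathcal C$ max-closed by Theorem 1. With $T=1$ and $c_1=0$ we have $v_0=\min\{s_0,c_0\}$, so $\mathcal C$ is also min-closed. Apply Lemma 2. The converse follows from the induction in Theorem 2, since minima preserve monotonicity. ∎

**Remark 1.** Translation invariance matters in Theorem 2. Let $\mathcal C$ be the bounded operator monotone functions on $(0,1)$, which is not a monotonicity property. The map $z\mapsto-1/z$ is operator monotone on each open half-line. So the harmonic mean $1/Q(1/f)$ lies in $\mathcal C$ whenever $Q$ preserves $\mathcal C$, $f\in\mathcal C$, and $\inf f>0$.

## V. Characterization of the Attainable Value Functions

When $\mathcal C$ is not inherited, one might still hope to deduce some weaker property. This section determines exactly what can be deduced. Let $\mathcal C^\vee$ be the pointwise closure in $B(\mathcal X)$ of the finite maxima of members of $\mathcal C$. We fix the initial environment and regard $v_0$ as a function of $x$.

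**Theorem 3.** Let $\rho\ne\mathbb E$ be coherent, and let $\mathcal C$ be a C3 property.

(a) The functions $v_0$ of pathwise $\mathcal C$-models have pointwise closure $\mathcal C^\vee$ in $B(\mathcal X)$.

(b) Suppose that $\rho\ne\operatorname{ess\,sup}$, that $\mathcal C$ separates the points of $\mathcal X$, and that $\mathcal C$ is not a monotonicity property. Then for every finite $F\subseteq\mathcal X$ and every $V:F\to\mathbb R$, some $\mathcal C$-model with $T=2$ has $v_0=V$ on $F$.

In (b), the environment serves only to terminate the process with a probability independent of $x$. No environment is needed if $\rho\le\mathrm{CVaR}_\alpha$ for some $\alpha>0$, as holds for mean–CVaR and first-order mean–semideviation.

*Proof of (a).* The set $\mathcal C^\vee$ is a max-closed C3 property, and every deterministic kernel that preserves $\mathcal C$ preserves it. Theorem 1 gives $v_0\in\mathcal C^\vee$.

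Conversely, let $f_1,\dots,f_k\in\mathcal C$. By (G1), we can choose distinct $q_1,\dots,q_k\in[1-\gamma(\frac12),\gamma(\frac12)]$. Keep $x$ fixed and let the environment count heads in $T$ fair coin tosses. Charge only a terminal cost, equal to $f_j$ when $q_j$ is closest to the observed frequency.

The risk of two equally likely values puts weight $\gamma(\frac12)$ on the larger one. It therefore dominates their average with weights $(q_j,1-q_j)$. By induction, $v_0$ dominates the expected terminal cost under a coin of bias $q_j$, which tends uniformly to $f_j$ as $T\to\infty$. Since $v_0\le\max_jf_j$, we get $v_0\to\max_jf_j$.

*Proof of (b).* The later period produces a function that fails a test. The earlier period uses that failure to reverse a sign.

**Step 1: a failed test.** We find $\nu\in\mathcal C^*$ and a function $u=\rho_Qf$ with $\nu(u)<0$, where $f\in\mathcal C$ and $Q$ preserves $\mathcal C$.

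*Case I: some nonzero test $\nu$ vanishes on $\mathcal C$.* Take $f\in\mathcal C$ injective on $\operatorname{supp}\nu$, with maximizer $y^*$ there and second largest value $f(y)=0$. The function $u$ in (7) equals $(1-\gamma(\frac12))f+(2\gamma(\frac12)-1)f_+$. Hence

$$\nu(u)=\big(2\gamma(\tfrac12)-1\big)f(y^*)\,\nu(\{y^*\})\ne0.$$

Replace $\nu$ by $-\nu$ if necessary.

*Case II: there is no such test.* Theorem 2 gives $u\notin\mathcal C$, and we let $\nu$ be a test that it fails.

In both cases, scale $\nu$ so that $\nu=\mu_1-\mu_0$ for probability measures with disjoint supports, and put $\mu_s=\mu_0+s\nu$ for $s\in[0,1]$. Adding a constant to $f$, assume that the minimum of $u$ on $\operatorname{supp}\nu$ is $u(y_0)=0$.

**Step 2: a reversal of risk.** By (G3), choose $p\in(0,1)$ with $\gamma(p)<1$. Let $0<\eta\le1-p$ and $K\ge\|u\|$. Consider a cost that equals $K$ with probability $p$, equals $u(Y)$ for $Y\sim\mu_s$ with probability $\eta$, and is $0$ otherwise. By (2), its risk is

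$$\Phi(s)=\max_{g\in\mathcal G}\{Kg(p)+H_g(s)\},\qquad H_g(s)=\int_0^\infty\big[g\big(p+\eta\mu_s(u>z)\big)-g(p)\big]dz.$$

Let $\mathcal G_p=\{g\in\mathcal G:g(p)=\gamma(p)\}$. Both $g(p)$ and $H_g(s)$ are continuous in $g$ on the compact set $\mathcal G$. Therefore

$$\Phi(s)-K\gamma(p)\to\max_{g\in\mathcal G_p}H_g(s)\qquad(K\to\infty).$$

By concavity, $H_g(s)/\eta$ increases to $g'(p+)\,\mu_s(u)$ as $\eta\downarrow0$. Interchanging two suprema gives

$$\frac1\eta\max_{g\in\mathcal G_p}H_g(s)\to L\,\mu_s(u),\qquad L:=\sup_{g\in\mathcal G_p}g'(p+)\in\Big[\frac{1-\gamma(p)}{1-p},\ \frac1p\Big].$$

We have $L>0$ and $\mu_1(u)<\mu_0(u)$. Choosing first $\eta$ small and then $K$ large, we obtain

$$\Phi(1)<\Phi(0).\tag{10}$$

By (G2), $\Phi$ is Lipschitz on $[0,1]$.

If $\rho\le\mathrm{CVaR}_\alpha$, every $g\in\mathcal G$ is $(1/\alpha)$-Lipschitz on $[0,1]$. The same argument then works with $p=0$, $\mathcal G_0=\mathcal G$, and $L\in[1,1/\alpha]$.

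**Step 3: the model.** Let $n\ge1$ and $h:\mathcal X\to[0,1]$. After time $0$, the process terminates with probability $p$, at the constant cost $nK$. Otherwise $x$ moves according to

$$Q_0(\cdot|x)=\frac{\eta\,\mu_{h(x)}+(1-p-\eta)\,\delta_{y_0}}{1-p},$$

and the one-period model of Step 1 follows, with its cost multiplied by $n$. Positive homogeneity gives

$$v_0=c_0+n\,\Phi\circ h.\tag{11}$$

The kernel $Q_0$ preserves $\mathcal C$ if $h\in\mathcal C$. In Case I it does so for every $h$.

In Case I, choose $n$ and a constant $c_0$ so that $(V-c_0)/n$ takes values in $[\Phi(1),\Phi(0)]$. The intermediate value theorem then supplies $h$ with $v_0=V$ on $F$.

In Case II, (10) and absolute continuity give $s_0\in(0,1)$ with $\Phi'(s_0)=-\sigma<0$. For $f_1,f_2\in\mathcal C$ and large $n$, take $h=s_0+f_2/(n\sigma)$ and $c_0=f_1-n\Phi(s_0)$. Then (11) becomes

$$v_0=f_1+R_n,\qquad R_n:=n\big(\Phi\circ h-\Phi(s_0)\big)\to-f_2\quad\text{uniformly}.$$

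The convex cone $\mathcal C|_F$ spans $\mathbb R^F$, because a signed measure on $F$ annihilating it would be a test vanishing on $\mathcal C$. So it has an interior point $f^\circ|_F$, with $f^\circ\in\mathcal C$. Take $f_2=kf^\circ$, with $k$ so large that $V+f_2|_F$ is also interior. For large $n$, the vector $V-R_n|_F$ then lies in $\mathcal C|_F$. Letting $f_1\in\mathcal C$ extend it gives $v_0=V$ on $F$. ∎

**Remark 2.** Part (b) fails for $\rho=\operatorname{ess\,sup}$, and it fails for $T=1$. Take $\mathcal C$ as in Example 1. If $Q$ preserves $\mathcal C$, then $Q(f-b)_+$ is increasing for all $f\in\mathcal C$ and all $b$. By (1) and (12) below, every one-period value function is increasing. The largest point in the support of $Q(\cdot|x)$ also increases with $x$, so under $\operatorname{ess\,sup}$ all value functions are increasing.

**Remark 3.** For concavity, supermodularity, or submodularity on a box in $\mathbb R^d$, we have $\mathcal C^\vee=B(\mathcal X)$. Indeed, these cones contain all the functions $x\mapsto b-K\|x-y\|_1$ with $K\ge0$. By the proof of (a), their value functions are pointwise dense even if $x$ never moves.

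**Corollary 2.** Let $\rho$ be coherent and different from $\mathbb E$ and $\operatorname{ess\,sup}$.

(a) Let $\mathcal C$ be concavity on a bounded convex set $\mathcal X\subseteq\mathbb R^d$ with more than one point, and let $D\subseteq F\subseteq\mathcal X$ be finite. Some $\mathcal C$-model with constant stopping costs has a time-$0$ stopping region that meets $F$ exactly in $D$. Under $\mathbb E$, all stopping regions of this model are convex.

(b) Let $\mathcal C$ be submodularity on the state–action pairs $\{1,\dots,k\}\times\{1,\dots,m\}$, with $k,m\ge2$ and the action chosen at time $0$. Every decision rule is uniquely optimal in some $\mathcal C$-model. Under $\mathbb E$, this model has an increasing optimal rule.

*Proof.* In both cases $\preceq$ is equality and $\mathcal C\ne B(\mathcal X)$, so Theorem 3(b) applies.

For (a), prescribe the continuation value $1$ on $D$ and $-1$ on $F\setminus D$. Take stopping cost $0$ at time $0$ and a large constant at time $1$. Under $\mathbb E$, continuation values are concave, and stopping regions are their upper level sets.

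For (b), prescribe $0$ on the graph of the rule and $1$ elsewhere. Under $\mathbb E$, the function $v_0$ is submodular, so its smallest minimizing action increases with the state [14]. ∎

## VI. Kernels That Preserve Structure Under Risk Aversion

The hypothesis of [1] is too weak, while the pathwise hypothesis is stronger than necessary. We now give the exact condition. A single CVaR level turns out to decide the question for all convex risk measures.

Put $T_\beta=\beta\,\mathrm{CVaR}_\beta$ and $T_0=0$. We use the standard identities [12], [15], [16]

$$T_\beta(Z)=\inf_b\{\beta b+\mathbb E(Z-b)_+\}=\max\{\mathbb E\zeta Z:0\le\zeta\le1,\ \mathbb E\zeta=\beta\},\tag{12}$$

$$\mathbb E(Z-b)_+=\max_{0\le\beta\le1}\{T_\beta(Z)-\beta b\}.\tag{13}$$

**Theorem 4.** Let $\mathcal C$ be a C3 property, let $\mathcal Q$ be a family of kernels containing the identity, and let $\alpha\in(0,1)$. For the class of models with costs in $\mathcal C$ and kernels in $\mathcal Q$, the following are equivalent:

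1. $\mathcal C$ is inherited under $\mathrm{CVaR}_\alpha$.
2. $\mathcal C$ is inherited under every convex risk measure.
3. $\mathcal C$ is max-closed, and every $Q\in\mathcal Q$ satisfies

$$x\mapsto\mathrm{CVaR}_\beta\big(f(\tilde X(x))\big)\ \text{ lies in }\mathcal C\quad\text{for all }f\in\mathcal C,\ \beta\in(0,1].\tag{14}$$

*Proof.* Clearly 2 implies 1.

Assume 1. The necessity proof of Theorem 1 uses only the identity kernel, so $\mathcal C$ is max-closed. Fix $Q$, $f$, and $\beta$, and put $\varepsilon=\min\{\alpha,1-\alpha\}$. Consider one period with three environment outcomes. The cost is $\|f\|$ with probability $\alpha-\varepsilon\beta$, is $f(\tilde X(x))$ with probability $\varepsilon$, and is $-\|f\|$ otherwise. Then

$$\alpha v_0(x)=(\alpha-\varepsilon\beta)\|f\|+\varepsilon\,T_\beta\big(f(\tilde X(x))\big),$$

which proves (14).

Assume 3. Suppose that $Z$ is a mixture of variables $Z_i$ with weights $p_i$. Conditioning $\zeta$ on $i$ in (12) gives

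$$T_\beta(Z)=\max\Big\{\sum_ip_iT_{\beta_i}(Z_i):\ \beta_i\in[0,1],\ \sum_ip_i\beta_i=\beta\Big\}.$$

Apply this to $Z=v_{t+1}(X',e')$, mixed over $e'$, under the induction hypothesis $v_{t+1}(\cdot,e')\in\mathcal C$. By (14) and closure under suprema, $x\mapsto\mathrm{CVaR}_\beta(Z)$ lies in $\mathcal C$ for every $\beta$. By (1), so does $x\mapsto\rho(Z)$. Backward induction gives 2. ∎

For increasing convex functions on the line, (14) reduces to a condition on one explicit function.

**Corollary 3.** Let $\mathcal C$ be the increasing convex functions on a compact interval, and put $\pi(x,b)=\mathbb E(\tilde X(x)-b)_+$. Then $Q$ preserves $\mathcal C$ if and only if $\pi$ is increasing and convex in $x$ for each $b$. It satisfies (14) if and only if $\pi$ is increasing in $x$ and *jointly* convex in $(x,b)$.

*Proof.* On any finite set, a member of $\mathcal C$ is a constant plus a nonnegative combination of functions $(\cdot-b)_+$. This gives the first claim, which is classical.

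If (14) holds, then $T_\beta(\tilde X(x))$ is increasing and convex in $x$, and (13) gives the condition on $\pi$.

Conversely, that condition and partial minimization in (12) make $T_\beta(\tilde X(x))$ increasing and convex in $x$. Let $x=\lambda x_1+(1-\lambda)x_2$ with $\lambda\in[0,1]$. Take comonotone $Y_i\sim Q(\cdot|x_i)$, and put $Y=\lambda Y_1+(1-\lambda)Y_2$. Comonotone additivity gives $T_\beta(\tilde X(x))\le T_\beta(Y)$ for all $\beta$.

By (13), $\mathbb E\psi(\tilde X(x))\le\mathbb E\psi(Y)$ for every $\psi\in\mathcal C$. Taking $\psi=(f-b)_+$ with $f\in\mathcal C$, and using (12), we obtain

$$T_\beta\big(f(\tilde X(x))\big)\le T_\beta(f(Y))\le\lambda T_\beta(f(Y_1))+(1-\lambda)T_\beta(f(Y_2)).$$

This is convexity in $x$. Monotonicity follows from the same comparison with $Y=\tilde X(x')$ for $x'\ge x$. ∎

**Example 3.** Let $\tilde X(x)=m(x)+\sigma(x)W$ stay in the interval, where $\mathbb EW=0$ and the functions $m$ and $\sigma\ge0$ are increasing and convex. The map $m+\sigma w$ need not be convex for $w<0$, so the pathwise hypothesis can fail. However, $T_\beta(\tilde X(x))=\beta m(x)+\sigma(x)T_\beta(W)$ with $T_\beta(W)\ge0$. By (13), Corollary 3 applies, and increasing convexity is inherited under every convex risk measure. □

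## VII. Conclusions

The monotonicity results of [7] cover the only kind of C3 property for which the risk-neutral principle of [1] remains valid under a nonlinear risk measure. For coherent risk measures other than the expectation and the worst case, the classical hypotheses for any other separating property allow arbitrary values after two periods. Under a nonlinear convex risk measure, pathwise hypotheses recover exactly the max-closed properties, and comonotone hypotheses recover more only if the risk measure is comonotone additive.

These theorems concern guarantees over classes of finite-horizon models with bounded costs and finitely supported transitions. A particular model may have further structure for reasons of its own. Cones of unbounded functions are not covered.

## References

[1] J. E. Smith and K. F. McCardle, "Structural properties of stochastic dynamic programs," *Oper. Res.*, vol. 50, pp. 796–809, 2002.

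[2] A. Ruszczyński, "Risk-averse dynamic programming for Markov decision processes," *Math. Program.*, vol. 125, pp. 235–261, 2010.

[3] N. Bäuerle and A. Glauner, "Markov decision processes with recursive risk measures," *Eur. J. Oper. Res.*, vol. 296, 2022; arXiv:2010.07220.

[4] N. Bäuerle and A. Glauner, "Distributionally robust Markov decision processes and their connection to risk measures," *Math. Oper. Res.*, vol. 47, 2022; arXiv:2007.13103.

[5] A. Ruszczyński and A. Shapiro, "Optimization of convex risk functions," *Math. Oper. Res.*, vol. 31, pp. 433–452, 2006.

[6] S. Ahmed, U. Çakmak, and A. Shapiro, "Coherent risk measures in inventory problems," *Eur. J. Oper. Res.*, vol. 182, 2007.

[7] X. Ren, M. C. Fu, and S. I. Marcus, "On structural properties of risk-averse optimal stopping problems," arXiv preprint, Nov. 2025.

[8] K. de Leeuw and Y. Katznelson, "Functions that operate on non-self-adjoint algebras," *J. Analyse Math.*, vol. 11, 1963.

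[9] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, 1986.

[10] S. Kusuoka, "On law invariant coherent risk measures," *Adv. Math. Econ.*, vol. 3, 2001.

[11] E. Jouini, W. Schachermayer, and N. Touzi, "Law invariant risk measures have the Fatou property," *Adv. Math. Econ.*, vol. 9, 2006.

[12] H. Föllmer and A. Schied, *Stochastic Finance*, 4th ed. De Gruyter, 2016, ch. 4.

[13] L. Nachbin, *Topology and Order*. Van Nostrand, 1965.

[14] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[15] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[16] W. Ogryczak and A. Ruszczyński, "Dual stochastic dominance and related mean-risk models," *SIAM J. Optim.*, vol. 13, 2002.
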